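\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the estimation error bound for deep learning\\ on the variable exponent Besov space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsuji and Suzuki bounded the estimation error of deep ReLU networks on the Besov space with smoothness $s(x)=s+\beta\|x-c\|_2^\alpha$, and found a poly-log gain over constant smoothness $s$. We give a short proof of their theorem, for the same parameters and the same networks. The gain comes from H\"older's inequality, applied to each layer of a B-spline expansion. After that, it suffices to keep the largest coefficients of each layer. The domain is never split, so no extension operator and no network for an indicator function is needed. The argument also removes the $\log\log$ factor from the rate and improves the poly-log order when $p>2$.
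\end{abstract}

\section{Introduction}

One explanation for the success of deep learning is that a network can spend its parameters where the target function is hard to approximate. This can be tested in the regression model
\begin{equation}\label{model}
Y_i=f^\circ(X_i)+\xi_i\qquad(i=1,\dots,n).
\end{equation}
For H\"older classes, the approximation and estimation errors of ReLU networks were obtained by \citet{Y} and \citet{SH}, and for Besov spaces by \citet{S}.

\citet{TS} let the smoothness depend on the location, taking $s(x)=s+\beta\|x-c\|_2^\alpha$ on $[0,1]^d$. Their main theorem (Theorem 4.2; we use the arXiv numbering) concerns the least squares estimator $\hat f$ over a class of sparse ReLU networks. If $f^\circ$ is bounded and lies in the unit ball of $B^{s(x)}_{p,q}$, and $s>\nu:=d(1/p-1/2)_+$, then
\begin{equation}\label{TSrate}
\E\|\hat f-f^\circ\|_{L_2(P_X)}^2\lesssim
n^{-\frac{2s}{2s+d}}(\log n)^{-\frac{2(sd-\nu d-3\alpha s)}{(2s+d)\alpha}}(\log\log n)^{\frac{2d(s-\nu)}{(2s+d)\alpha}}.
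\end{equation}

Their proof separates a small cube around $c$ from its complement. The two pieces are approximated at different resolutions, using the B-spline characterization of Besov spaces \citep{DP}, an extension theorem \citep{DS} and the adaptive approximation theorem of \citet{D}. The size of the cube is then optimized. The approximant jumps across the boundary of the cube, so the network needs cut-off functions, further multiplications and an estimate on a boundary layer.

We replace this construction by one observation. The $k$-th layer $g_k$ of a spline expansion of $f^\circ$ satisfies $\|2^{ks(\cdot)}g_k\|_p\lesssim1$. By H\"older's inequality,
\[
\|g_k\|_\tau\lesssim 2^{-ks}(k+1)^{-\frac d\alpha\left(\frac1\tau-\frac1p\right)}\qquad(0<\tau\le p).
\]
The point $c$ has disappeared from this bound, and for small $\tau$ it says that $g_k$ has few large coefficients. We keep only those, on the coarse layers as well as on the fine ones. Table~\ref{tab} compares the two proofs.

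\begin{table}[t]
\centering
\small
\begin{tabular}{|l||c|c|}\hline
 & \citet{TS} & This paper\\\hline
Approximant & B-splines times indicators & B-splines\\\hline
Cases & cube and complement; $p\ge r$ and $p<r$ & one construction\\\hline
Besov space theorems used & characterization, extension, approximation & none\\\hline
Gain over $N^{-s/d}$ in $L_r$ & $\left(\frac{\log N}{\log\log N}\right)^{\frac1\alpha\left(s-(\frac dp-\frac dr)_+\right)}$ & $(\log N)^{\frac1\alpha\left(s-\frac dp+\frac dr\right)}$\\\hline
\end{tabular}
\caption{The two proofs. Here $N$ is the number of basis functions.}\label{tab}
\end{table}

This paper makes two contributions.
\begin{itemize}
\item In Section~\ref{sec:approx}, we approximate functions of variable smoothness by $N$ ordinary B-splines. Starting from the definition of the space, the proof uses only Whitney's inequality and textbook properties of B-splines.
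\item In Section~\ref{sec:deep}, we deduce \eqref{TSrate} for all $0<p,q\le\infty$ and $s>\nu$, together with a sharper rate. Here we use the same three general facts on networks and least squares that Tsuji and Suzuki take from \citet{SH} and \citet{S}. None of them involves a smoothness class.
\end{itemize}
The lower bounds of \citet{TS}, including the one for linear estimators, are separate results and are not treated here.

\section{Mathematical preparations}

\subsection{Notation}

Let $\Omega=[0,1]^d$, and let $\|f\|_\tau$ be the quasi-norm of $L_\tau(\Omega)$. We fix $0<p,q,r\le\infty$, $s,\alpha,\beta>0$ and $c\in\Omega$, and put
\[
s(x)=s+\beta\|x-c\|_2^\alpha,\qquad s_{\max}=\max_{x\in\Omega}s(x),\qquad \delta=d\left(\tfrac1p-\tfrac1r\right)_+ .
\]
We also fix an integer $m>s_{\max}$, the degree of the splines. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters and on the exponent $\tau$ in use. They never depend on $c$, the target function, the level $k$, or $N$, $n$, $\epsilon$.

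\subsection{Nonparametric regression}

In \eqref{model}, the $X_i$ are i.i.d.\ with a law $P_X$ that has a bounded density on $\Omega$. The $\xi_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the $X_i$. We write $\mathcal N(t,\mathcal F)$ for the number of sup-norm balls of radius $t$ needed to cover a class $\mathcal F$.

\begin{lemma}[{\citealp[Lemma 4]{SH}; see also \citealp{HS}}]\label{oracle}
Suppose that $f^\circ$ and all members of $\mathcal F$ are bounded in absolute value by $F\ge1$. If $\hat f$ minimizes $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F$, then
\[
\E\|\hat f-f^\circ\|_{L_2(P_X)}^2\le C_{F,\sigma}\left(\inf_{f\in\mathcal F}\|f-f^\circ\|_{L_2(P_X)}^2+\frac{1+\log\mathcal N(1/n,\mathcal F)}{n}\right).
\]
\end{lemma}

\subsection{Variable exponent Besov space}

Let $R=\lfloor s_{\max}\rfloor+1$. Let $\Delta_h^Rf(x)$ be the $R$-th difference with step $h$, set to $0$ unless $x,x+Rh\in\Omega$. Following \citet{TS}, define
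\[
\omega^*(f,t)=\sup_{\|h\|_2\le t}\|t^{-s(\cdot)}\Delta_h^Rf\|_p,\qquad
\|f\|_{B^{s(x)}_{p,q}}=\|f\|_p+\left(\int_0^1\omega^*(f,t)^q\,\frac{dt}t\right)^{1/q}.
\]
For $q=\infty$ the last term is $\sup_{t>0}\omega^*(f,t)$. Let $U$ be the unit ball. All we use about $f\in U$ is that
\begin{equation}\label{modulus}
\|f\|_p\le1\quad\text{and}\quad\omega^*(f,t)\lesssim1\quad(t>0).
\end{equation}
For $t\le1/2$, the second bound holds because $\omega^*(f,t)\le2^{s_{\max}}\omega^*(f,u)$ for all $u\in[t,2t]$. For $t>1/2$, it holds because $\|\Delta_h^Rf\|_p\lesssim\|f\|_p$.

\subsection{Cardinal B-splines and local polynomial approximation}

Let $M$ be the tensor product cardinal B-spline of degree $m$, with support $[0,m+1]^d$. For $k\ge0$ and $j\in\{-m,\dots,2^k-1\}^d$, put
\[
M_{k,j}(x)=M(2^kx-j),\qquad D_{k,j}=\Omega\cap\operatorname{supp}M_{k,j}.
\]
Each $D_{k,j}$ is a box with side lengths between $2^{-k}$ and $(m+1)2^{-k}$. A dyadic cube $I\subset\Omega$ of side $2^{-k}$ lies in $D_{k,j}$ for exactly $(m+1)^d$ indices $j$. We write $j\sim I$ for these; the other $M_{k,j}$ vanish on $I$.

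Let $V_k$ be the span of the $M_{k,j}$ on $\Omega$. We recall three basic facts \citep{dB}: $V_k\subset V_{k+1}$; $V_k$ contains the polynomials of degree at most $m$; and the $M_{k,j}$ with $j\sim I$ are linearly independent on $I$. Thus each $g\in V_k$ has a unique expansion $g=\sum_ja_{k,j}(g)M_{k,j}$, and for $0<\tau\le\infty$,
\begin{equation}\label{stable}
\|g\|_{L_\tau(I)}\asymp2^{-kd/\tau}\|(a_{k,j}(g))_{j\sim I}\|_{\ell_\tau},\qquad
\|g\|_\tau\asymp2^{-kd/\tau}\|(a_{k,j}(g))_j\|_{\ell_\tau}.
\end{equation}
The first relation is the equivalence of quasi-norms in dimension $(m+1)^d$, after rescaling $I$ to the unit cube. The second follows by summing over $I$.

We also use Whitney's classical inequality in its averaged form \citep[Section 2]{DP}; see also \citet[(2.8)--(2.9)]{T}.

\begin{lemma}[Whitney's inequality]\label{whitney}
Let $f\in L_p(\Omega)$ and let $D\subset\Omega$ be a box of volume $|D|$. There is a polynomial $P$ of degree less than $R$ such that
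\[
\|f-P\|_{L_p(D)}\le C_{d,R,p}\left(\frac1{|D|}\int_{\|h\|_2\le\operatorname{diam}D}\|\Delta_h^Rf\|_{L_p(D)}^p\,dh\right)^{1/p}.
\]
For $p=\infty$, the average over $h$ is replaced by a supremum.
\end{lemma}

The references state this for cubes, counting on the right only the pairs $(x,h)$ with $x,x+Rh\in D$. That stronger form is invariant under rescaling the coordinates, so it holds for boxes.

\section{Approximation theory of the variable exponent Besov space}\label{sec:approx}

\subsection{Decomposition into spline layers}

Put $w_k(x)=2^{ks(x)}$. The usual quasi-interpolation argument respects this weight, because $w_k$ is nearly constant on each $D_{k,j}$.

\begin{lemma}\label{layers}
Every $f\in U$ has an expansion $f=\sum_{k\ge0}g_k$, convergent in $L_p$, with $g_k\in V_k$ and $\|w_kg_k\|_p\lesssim1$.
\end{lemma}

Appendix~\ref{app:layers} contains the proof. The next lemma is the source of the poly-log gain. Put
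\[
v_k=(k+1)^{-d/\alpha}.
\]
Up to constants, this is the volume of the region on which $w_k$ is comparable to its minimum $2^{ks}$.

\begin{lemma}\label{holder}
For $0<\tau\le p$, the layers in Lemma~\ref{layers} satisfy $\|g_k\|_\tau\lesssim2^{-ks}v_k^{1/\tau-1/p}$.
\end{lemma}

\begin{proof}
Let $1/u=1/\tau-1/p$. H\"older's inequality gives $\|g_k\|_\tau\le\|w_kg_k\|_p\|w_k^{-1}\|_u\lesssim\|w_k^{-1}\|_u$. If $u=\infty$ or $k=0$, the last norm equals $2^{-ks}$. Otherwise, the substitution $y=k^{1/\alpha}(x-c)$ gives
\[
\|w_k^{-1}\|_u^u\le2^{-ksu}\,k^{-d/\alpha}\int_{\R^d}2^{-u\beta\|y\|_2^\alpha}\,dy\lesssim2^{-ksu}v_k.\qedhere
\]
\end{proof}

\subsection{Upper bound of approximation error}

From now on, assume $s>\delta$. The exponent of the gain is
\[
\mu=\frac1\alpha\left(s-\frac dp+\frac dr\right)\ \ge\ \frac{s-\delta}\alpha .
\]
To keep track of the size of the network weights, we also put
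\[
\kappa=\frac12\min\left\{\frac{d(s-\delta)}\delta,1\right\},\qquad
\gamma=\left(\frac dp-s\right)_+,\qquad
H=N^{\frac1d+\frac1\kappa}(\log N)^{\frac1\alpha},
\]
where $\kappa=1/2$ if $\delta=0$.

\begin{theorem}\label{Nterm}
For every $f\in U$ and every integer $N\ge3$, there is a sum $f_N=\sum_{(k,j)\in E}a_{k,j}M_{k,j}$ with $|E|\le N$ such that
\[
\|f-f_N\|_r\lesssim N^{-s/d}(\log N)^{-\mu}.
\]
Moreover, $2^k\le H$ and $|a_{k,j}|\lesssim H^\gamma$ for all $(k,j)\in E$.
\end{theorem}

\begin{proof}
Define the integer $K\ge0$ by $2^K\le N^{1/d}(\log N)^{1/\alpha}<2^{K+1}$. Then $K+1\asymp\log N$, so
\begin{equation}\label{K}
2^{Kd}v_K\asymp N,\qquad 2^{-Ks}v_K^{1/r-1/p}\asymp N^{-s/d}(\log N)^{-\mu}.
\end{equation}
Let
\[
n_k=\left\lfloor Z^{-1}N2^{-\kappa|k-K|}\right\rfloor,\qquad Z=\sum_{z\in\Z}2^{-\kappa|z|}.
\]
Obtain $G_k$ from $g_k$ by keeping the $n_k$ coefficients of largest absolute value (all of them, if there are fewer), and set $f_N=\sum_kG_k$. This sum has at most $\sum_kn_k\le N$ terms. If $n_k\ge1$, then $2^k\le2^KN^{1/\kappa}\le H$. For such $k$, \eqref{stable} and Lemma~\ref{holder} with $\tau=p$ give $|a_{k,j}(g_k)|\lesssim2^{k(d/p-s)}\le H^\gamma$.

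To bound the error, let $\theta\ge\delta/d$ and $1/\tau=1/r+\theta$, so that $\tau\le\min\{p,r\}$. Suppose that a sequence $a'$ is obtained from $a$ by deleting its $n_k$ largest entries in absolute value. Then $\|a'\|_{\ell_\infty}\le(n_k+1)^{-1/\tau}\|a\|_{\ell_\tau}$ and $\|a'\|_{\ell_\tau}\le\|a\|_{\ell_\tau}$. Together these give Stechkin's inequality $\|a'\|_{\ell_r}\le(n_k+1)^{-\theta}\|a\|_{\ell_\tau}$. Hence, by \eqref{stable} and Lemma~\ref{holder},
\[
\|g_k-G_k\|_r\lesssim\left(\frac{2^{kd}}{n_k+1}\right)^{\theta}\|g_k\|_\tau
\lesssim2^{-ks}v_k^{1/r-1/p}\left(\frac{2^{kd}v_k}{n_k+1}\right)^{\theta}.
\]
Write $k=K+z$. Since $n_k+1\gtrsim N2^{-\kappa|z|}$, \eqref{K} turns this into
\begin{equation}\label{level}
\|g_k-G_k\|_r\lesssim N^{-s/d}(\log N)^{-\mu}\left(\frac{v_k}{v_K}\right)^{1/\tau-1/p}2^{-sz+\theta(dz+\kappa|z|)}.
\end{equation}
The function $G_k$ does not depend on $\theta$, so we may choose $\theta$ according to the sign of $z$.
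\begin{itemize}
\item For $z\ge0$, take $\theta=\delta/d$. The exponent of $2$ is $-(s-\delta-\kappa\delta/d)z\le-(s-\delta)z/2$.
\item For $z<0$, take $\theta=4s/d$. Since $\kappa\le d/2$, the exponent of $2$ is at most $s|z|-2s|z|=-s|z|$.
\end{itemize}
Also $v_k/v_K\le(1+|z|)^{d/\alpha}$. So the product of the last two factors of \eqref{level} is $\lesssim2^{-(s-\delta)|z|/4}$ for every $k\ge0$.

Finally, the partial sums of $\sum_k(g_k-G_k)$ converge to $f-f_N$ in $L_p$, and hence almost everywhere along a subsequence. With $\rho=\min\{r,1\}$, the triangle inequality and Fatou's lemma give
\[
\|f-f_N\|_r^\rho\le\sum_{k\ge0}\|g_k-G_k\|_r^\rho\lesssim\left(N^{-s/d}(\log N)^{-\mu}\right)^\rho.\qedhere
\]
\end{proof}

\section{Approximation and estimation errors of deep learning}\label{sec:deep}

\subsection{Approximation error of deep learning}

Let $\eta(x)=\max\{x,0\}$ act coordinatewise. The class $\Phi(L,W,S,B)$ consists of the maps $T_L\circ\eta\circ T_{L-1}\circ\dots\circ\eta\circ T_1$ from $\R^d$ to $\R$, where the $T_l$ are affine and the hidden layers have width $W$. The matrices and biases have at most $S$ nonzero entries in total, each of absolute value at most $B$.

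\begin{lemma}[{\citealp[Lemma 1]{S}}]\label{splinenet}
There is a constant $c_{(d,m)}>0$ with the following property. For small $\epsilon>0$, put
\[
L_0=3+2\left\lceil\log_2\frac{3^{d\vee m}}{\epsilon c_{(d,m)}}+5\right\rceil\lceil\log_2(d\vee m)\rceil,\qquad W_0=6dm(m+2)+2d.
\]
Then some $\bar M\in\Phi(L_0,W_0,L_0W_0^2,2(m+1)^m)$ vanishes outside $[0,m+1]^d$ and satisfies $|\bar M-M|\le\epsilon$ on $\R^d$.
\end{lemma}

Since $f_N$ is a plain sum of B-splines, $N$ parallel copies of $\bar M$ approximate it. Appendix~\ref{app:net} counts the parameters and proves the following.

\begin{theorem}\label{net}
There is a constant $C_0$ such that, if $N\ge3$, $\epsilon$ is as in Lemma~\ref{splinenet}, and
\begin{equation}\label{large}
L>L_0,\qquad W\ge NW_0,\qquad S\ge(L-1)(W_0+1)^2N,\qquad B\ge C_0H^{1\vee\gamma},
\end{equation}
then
\[
\sup_{f\in U}\ \inf_{\tilde f\in\Phi(L,W,S,B)}\|f-\tilde f\|_r\lesssim N^{-s/d}(\log N)^{-\mu}+\epsilon H^\gamma\log N.
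\]
\end{theorem}

\begin{remark}\label{same}
In our notation, the networks in Theorem 4.1 of \citet{TS} have
\[
L=4+3\left\lceil\log_2\frac{3^{(d+1)\vee m}}{\epsilon c_{(d,m)}}+5\right\rceil\lceil\log_2((d+1)\vee m)\rceil,\quad W=NW_1,\quad S=[(L-1)W_1^2+1]N,
\]
where $W_1=W_0+2d+2$. Their $B$ is a sufficiently large constant times $A_N\vee H^{1\vee\gamma}$, where $A_N$ is bounded by a power of $N$. These values satisfy \eqref{large}. Their condition on $\epsilon$ is exactly
\[
\epsilon H^\gamma\log N\le N^{-s/d}\left(\frac{\log N}{\log\log N}\right)^{-(s-\delta)/\alpha}.
\]
As $\mu\ge(s-\delta)/\alpha$, Theorem~\ref{net} contains their approximation theorem. For estimation they take $L=O(\log N)$, and their networks then also satisfy
\begin{equation}\label{small}
L\lesssim\log N,\qquad S\lesssim N\log N,\qquad\log(WB)\lesssim\log N.
\end{equation}
\end{remark}

\subsection{Estimation error of deep learning}

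We now take $r=2$, so that $\delta=\nu$ and $\mu=(s-d/p+d/2)/\alpha$. Fix $F\ge1$, and let $\Psi(L,W,S,B)$ consist of the functions $\max\{\min\{f,F\},-F\}$ with $f\in\Phi(L,W,S,B)$.

\begin{lemma}[{\citealp[Lemma 3]{S}; cf.\ \citealp[Lemma 5]{SH}}]\label{cover}
On $\Omega$, for $B\ge1$,
\[
\log\mathcal N(1/n,\Phi(L,W,S,B))\lesssim SL\log(B(W+1))+S\log(nL).
\]
\end{lemma}

\begin{theorem}\label{main}
Let $0<p,q\le\infty$ and $s>\nu$, and let $f^\circ\in U$ with $\|f^\circ\|_\infty\le F$. Let $\lambda$ be either of the functions
\[
\text{\rm(i)}\ \ \lambda(t)=\left(\frac{\log t}{\log\log t}\right)^{(s-\nu)/\alpha},\qquad\qquad
\text{\rm(ii)}\ \ \lambda(t)=(\log t)^\mu .
\]
For large $n$, choose $N$ and $\epsilon$ with
\[
N\asymp\left(\frac n{(\log n)^3\lambda(n)^2}\right)^{\frac d{2s+d}},\qquad
\epsilon H^\gamma\log N\le\frac{N^{-s/d}}{\lambda(N)},
\]
and let $(L,W,S,B)$ satisfy \eqref{large} and \eqref{small}. Then the least squares estimator $\hat f$ over $\Psi(L,W,S,B)$ satisfies
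\begin{equation}\label{risk}
\E\|\hat f-f^\circ\|_{L_2(P_X)}^2\lesssim\left(\frac{(\log n)^3}n\right)^{\frac{2s}{2s+d}}\lambda(n)^{-\frac{2d}{2s+d}}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\log N\asymp\log n$ and $\lambda(n)\asymp\lambda(N)\lesssim(\log N)^\mu$. Clipping does not increase the distance to $f^\circ$, and $P_X$ has a bounded density. So Theorem~\ref{net} gives
\[
\inf_{f\in\Psi(L,W,S,B)}\|f-f^\circ\|_{L_2(P_X)}^2\lesssim N^{-2s/d}\lambda(n)^{-2}.
\]
Clipping does not increase covering numbers either, so Lemma~\ref{cover} and \eqref{small} give $\log\mathcal N(1/n,\Psi(L,W,S,B))\lesssim N(\log n)^3$. By Lemma~\ref{oracle},
\[
\E\|\hat f-f^\circ\|_{L_2(P_X)}^2\lesssim N^{-2s/d}\lambda(n)^{-2}+\frac{N(\log n)^3}n.
\]
For the chosen $N$, both terms have the order of the right-hand side of \eqref{risk}.
\end{proof}

In case (i),
\[
N\asymp n^{\frac d{2s+d}}(\log n)^{-\frac{d(3\alpha+2s-2\nu)}{(2s+d)\alpha}}(\log\log n)^{\frac{2d(s-\nu)}{(2s+d)\alpha}},
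\]
which is the choice of \citet{TS}, and \eqref{risk} is \eqref{TSrate}. By Remark~\ref{same}, this proves their Theorem 4.2 for their estimator, uniformly in $c$.

Case (ii) applies to the same family of networks with different $N$ and $\epsilon$, and gives the rate
\[
n^{-\frac{2s}{2s+d}}(\log n)^{-\frac{2\left(d(s-d/p+d/2)-3\alpha s\right)}{(2s+d)\alpha}}.
\]
For $p\le2$, this is \eqref{TSrate} without the $\log\log n$ factor. For $p>2$, the exponent of $\log n$ is also strictly smaller.

\section*{Related work}

The closest work is \citet{TS}. The problem, the bound \eqref{TSrate}, and the insight that a region of logarithmically small volume around $c$ governs the rate are theirs. The passage from B-splines to networks and then to least squares follows \citet{S}, who builds on \citet{Y} and \citet{SH}.

Lemma~\ref{layers} is a weighted version of the quasi-interpolation argument of \citet{DP}. That method was carried over to spaces of variable smoothness on $\R^d$, with much more general weights, by \citet{T}. We claim no novelty for the lemma, and prove it because we need it on the cube and for the present norm.

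Keeping a geometrically decreasing number of coefficients on the fine layers is the method of \citet{D}, also used by \citet{S} and \citet{TS}. Stechkin's inequality is standard in nonlinear approximation \citep[see][]{DV}, and so is the use of H\"older's inequality to remove a weight. What we add is to combine the two with $\tau<p$ on the \emph{coarse} layers, which makes the splitting of the domain unnecessary.

The exponent $\mu$ has appeared before in dimension one. For $1\le p,r\le\infty$, \citet[Proposition 8.1]{LL} proved that the Riemann--Liouville operator of variable order $s+\beta t^\alpha$, from $L_p[0,1]$ to $L_r[0,1]$, has entropy numbers of exact order $N^{-s}(\log N)^{-(s-1/p+1/r)/\alpha}$. Their upper bound partitions the interval into about $\log N$ pieces.

\section*{Conclusion}

The poly-log gain on the variable exponent Besov space follows from the single estimate $\int_\Omega2^{-ku(s(x)-s)}dx\lesssim(k+1)^{-d/\alpha}$. Through H\"older's inequality, it makes each spline layer compressible, and keeping the largest coefficients finds the rough region automatically. The network construction for constant smoothness then gives the theorem of Tsuji and Suzuki, with a slightly better rate.

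\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{layers}}\label{app:layers}

We write the proof for $p<\infty$. For $p=\infty$, replace sums and averages of $p$-th powers by suprema.

Fix $k$ and put $t_k=\sqrt d\,(m+1)2^{-k}$, so that $\operatorname{diam}D_{k,j}\le t_k$ and $w_k\asymp t_k^{-s(\cdot)}$. The function $s(\cdot)$ is H\"older continuous of order $\min\{\alpha,1\}$ on $\Omega$, and $k\,t_k^{\min\{\alpha,1\}}$ is bounded. Hence
\begin{equation}\label{flat}
w_k(x)\asymp w_k(y)\qquad(x,y\in D_{k,j}).
\end{equation}
For each $j$, pick a point $x_j\in D_{k,j}$, and let $P_j$ be the polynomial given by Lemma~\ref{whitney} on $D_{k,j}$. It has degree at most $m$, so it belongs to $V_k$. Define
\[
Q_k=\sum_ja_{k,j}(P_j)M_{k,j}\in V_k.
\]
Let $I\subset\Omega$ be a dyadic cube of side $2^{-k}$, and pick $i\sim I$. The $j$-th coefficient of $Q_k-P_i$ is $a_{k,j}(P_j-P_i)$. Using the first relation of \eqref{stable} twice, we get
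\[
\|Q_k-P_i\|_{L_p(I)}^p\lesssim\sum_{j\sim I}2^{-kd}|a_{k,j}(P_j-P_i)|^p\lesssim\sum_{j\sim I}\|P_j-P_i\|_{L_p(I)}^p.
\]
By the quasi-triangle inequality, $\|f-Q_k\|_{L_p(I)}^p\lesssim\sum_{j\sim I}\|f-P_j\|_{L_p(I)}^p$. We insert the weight by \eqref{flat}, sum over $I$, and apply Lemma~\ref{whitney}:
\begin{align*}
\|w_k(f-Q_k)\|_p^p
&\lesssim\sum_jw_k(x_j)^p\,\|f-P_j\|_{L_p(D_{k,j})}^p\\
&\lesssim2^{kd}\int_{\|h\|_2\le t_k}\sum_j\|w_k\Delta_h^Rf\|_{L_p(D_{k,j})}^p\,dh
\ \lesssim\ \omega^*(f,t_k)^p\ \lesssim\ 1.
\end{align*}
The third step uses the bounded overlap of the boxes $D_{k,j}$, and the last uses \eqref{modulus}.

Since $w_k\ge2^{ks}$, it follows that $Q_k\to f$ in $L_p$. Put $g_0=Q_0$ and $g_k=Q_k-Q_{k-1}\in V_k$ for $k\ge1$. For $k\ge1$, the bound $\|w_kg_k\|_p\lesssim1$ follows from the last display and $w_k\le2^{s_{\max}}w_{k-1}$. For $k=0$, it follows from the display, $w_0=1$ and $\|f\|_p\le1$. \qed

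\subsection{Proof of Theorem~\ref{net}}\label{app:net}

Take $f_N$ from Theorem~\ref{Nterm}, and put
\[
\tilde f(x)=\sum_{(k,j)\in E}a_{k,j}\bar M(2^kx-j).
\]
For given $x$ and $k$, at most $(m+2)^d$ indices $j$ have $2^kx-j\in[0,m+1]^d$, and at most $1+\log_2H\lesssim\log N$ levels occur in $E$. Hence $\|\tilde f-f_N\|_r\le\|\tilde f-f_N\|_\infty\lesssim\epsilon H^\gamma\log N$, which gives the error bound.

It remains to check that $\tilde f\in\Phi(L,W,S,B)$. Use one copy of $\bar M$ for each $(k,j)\in E$, and absorb $x\mapsto2^kx-j$ into its first affine map. The entries of that map are then $\lesssim2^k\le H$. Replace the output $y$ of the copy by the two units $\eta(y),\eta(-y)$, and pass them through $L-1-L_0$ identity layers. Place the copies side by side, and let the last affine map add up the terms $a_{k,j}(\eta(y)-\eta(-y))$.

This network has depth $L$ and width at most $NW_0$, which we pad with zeros to $W$. Its entries are $\lesssim H^{1\vee\gamma}$. Each copy uses at most $(L-1)(W_0^2+W_0)+2\le(L-1)(W_0+1)^2$ nonzero entries. So \eqref{large} gives $\tilde f\in\Phi(L,W,S,B)$. \qed

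\end{document}
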